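# Limits of Autoregressive Approximation and of Mixing in Zero Inflated ARMA Count Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving average (MA) terms are added to zero inflated count models because autoregressive (AR) terms may be a poor substitute for them. This article determines how poor the substitute can be in the negative binomial model of Sathish, Mukhopadhyay and Tiwari, with one MA term in the log mean and a constant mixing probability. For an explicit open set of mean and variance specifications, with MA coefficient in $(0,1)$, we find a critical level of zero inflation at which the residual recursion has Lyapunov exponent zero. With an i.i.d. Gaussian covariate, the linear predictor at the critical level is geometrically ergodic and is a function of the observed covariates and past counts. Nevertheless, the best forecast based on $m$ lags has Kullback–Leibler error asymptotic to $\sigma/\sqrt{2\pi m}$, with $\sigma>0$. Without covariates, and outside a countable set of MA coefficients, the critical model has a stationary ergodic solution whose counts have all $\beta$-mixing coefficients equal to one.

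## 1 Introduction

Disease counts with excess zeros are often modelled by regressing the parameters of a zero inflated distribution on a few lagged responses (Yang et al., 2013). Sathish et al. (2020) instead drive these parameters by ARMA filters of Pearson residuals, in the manner of Davis et al. (2003). They argue that AR terms cannot safely replace MA terms, and support this by a comparison on dengue data. Their model requires the ARMA polynomials to have no zeros in the closed unit disc. They show that a stationary distribution exists in the MA(1) case, and derive asymptotic normality under the further assumption (their A2) of geometric ergodicity. This leaves two questions. How much can be lost by using an AR model of high order? And can the existence result be improved to a mixing result under the root condition alone?

For a Gaussian MA(1) series the answers are reassuring. The series is 1-dependent, and when the root condition holds, the Kullback–Leibler error of the best forecast from $m$ lags decays geometrically. Even at a unit root the error is only $\frac12\log\frac{m+2}{m+1}\sim 1/(2m)$.

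For observation driven count models, Neumann (2011) proved under a contraction condition that the counts are $\beta$-mixing, although the hidden intensity need not be. Doukhan and Neumann (2019) required contraction only in the hidden variable. Doukhan et al. (2020) and Truquet (2021) treated nonstationarity and covariates, again under contraction. Contraction also underlies the invertibility results of Straumann and Mikosch (2006) and Blasques et al. (2018). The closest work outside that framework is by Sorokin (2011). He showed for EGARCH and VGARCH models that the sign of a Lyapunov exponent decides invertibility, and left aside the case where it vanishes.

The sum of the AR approximation errors over all orders is called the excess entropy (Crutchfield and Feldman, 2003), and it controls prediction from short windows (Sharan et al., 2018). Dębowski (2014) designed countable state hidden Markov chains for which this sum diverges like a power. Stationary discrete sequences that are not $\beta$-mixing have also long been known (Smorodinsky, 1971). We know of no earlier proof of either phenomenon for the counts of a standard observation driven regression model.

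In this article we show that both occur in the zero inflated negative binomial (NB) model with one MA term and a constant mixing probability. The construction uses the fact that zero inflation can be traded against overdispersion without altering the residual recursion. At high incidence a zero count nearly erases an error in the state, while a positive count tends to enlarge it. At a suitable level of zero inflation the two effects balance.

For this model, the contributions are as follows.

(i) With an i.i.d. Gaussian covariate, we compute the cumulative AR approximation error up to a logarithmic term, at all parameter values. When the Lyapunov exponent vanishes, this gives the exact rate $m^{-1/2}$ and its constant (Theorems 1 and 2).

(ii) We give explicit conditions, compatible with the root condition, under which a critical level of zero inflation exists (Theorem 3).

(iii) Without covariates, and for all but countably many positive MA coefficients, we show that the state is not geometrically ergodic in total variation. Under the conditions in (ii), there is also a stationary ergodic solution whose observed counts are not $\beta$-mixing at any rate (Theorems 4 and 5).

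Section 2 sets out the model and Section 3 treats AR approximation. The critical level is constructed in Section 4 and mixing is studied in Section 5. One algebraic proof is deferred to Appendix A.

## 2 The Statistical Model

Let $H_t$ contain the covariates and states up to time $t$ and the counts up to time $t-1$. Given $H_t$, the count $Y_t$ is zero with probability $\omega$, and is otherwise NB with mean $\lambda_t$ and shape $k>0$. Its conditional mean and variance are
$$\Lambda_t=(1-\omega)\lambda_t,\qquad \Psi_t=\Lambda_t(1+\omega\lambda_t+\lambda_t/k).$$
The linear predictor is
$$W_t=\log\lambda_t=\beta_0+\beta_1x_t+Z_t,\qquad Z_t=\theta e_{t-1},\qquad e_t=\frac{Y_t-\Lambda_t}{\sqrt{\Psi_t}},\tag{1}$$
with $\theta\neq0$. The observed covariate $x_t$ is standard normal and independent of everything before time $t$. When $\beta_1=0$ it is deleted from the model.

This is the model of Sathish et al. (2020) with $q_1=1$, $p_1=p_2=q_2=0$ and $\pi_t\equiv\omega\in(0,1)$. Their root condition is $|\theta|<1$. We also allow $\omega=0$ as a boundary case.

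Put
$$b=\beta_0+\log(1-\omega),\qquad v=\frac{\omega+1/k}{1-\omega}.$$
Then $\Psi_t=\Lambda_t+v\Lambda_t^2$. With $\eta_t=\log\Lambda_t$, equation (1) becomes
$$\eta_t=b+\beta_1x_t+Z_t,\qquad Z_{t+1}=F_{Y_t}(\eta_t),\qquad F_y(\eta)=\theta\,\frac{yu-1}{\sqrt{v+u}},\quad u=e^{-\eta}.\tag{2}$$
We take $(b,\beta_1,\theta,v,\omega)$ as the parameters, so that $1/k=v-(1+v)\omega$ and $0\le\omega<v/(1+v)$. The maps $F_y$ do not involve $\omega$.

Write $p(y|\eta)$ for the conditional probability function of the count, and $E_\eta$ for expectation under it. Constants $C$ may depend on the parameters and may change from line to line.

### 2.1 Some properties of the state process

The process $Z_t$ is a Markov chain, with kernel $\mathsf P$ say. The kernel maps bounded continuous functions to continuous functions, and each $\mathsf P(z,\cdot)$ has mean $0$ and variance $\theta^2$. Hence the averages of its iterates are tight, and their limit points are invariant. Every invariant law $\mu$ has mean $0$ and variance $\theta^2$. A *stationary solution* is the two-sided stationary process $(Z_t,x_t,Y_t)$ built from such a law. We write $\mathcal G_t$ for its history up to time $t$, which determines $Z_{t+1}$.

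**Lemma 1.** *Each $F_y$ is strictly monotone, and*
$$|F_y'(\eta)|=\frac{|\theta|\,u\,\{(v+u/2)y+1/2\}}{(v+u)^{3/2}}.\tag{3}$$
*Moreover:*

*(a) $|\partial_\eta\log|F_y'(\eta)||\le2$ and $|\partial_\eta\log p(y|\eta)|\le k(1+yu)$;*

*(b) $E_\eta|F_Y'(\eta)|=|\theta|/\sqrt{v+u}$ and $E_\eta|F_Y'(\eta)|^2\le\theta^2(1+1/v)$;*

*(c) $E_\eta(\log|F_Y'(\eta)|)^2\le C(1+\eta^2)$, where $C$ depends only on $\theta$ and $v$.*

*Proof.* Differentiation gives (3), and then
$$\partial_\eta\log|F_y'|=-1+\frac{3u}{2(v+u)}-\frac{uy/2}{(v+u/2)y+1/2}\in[-2,\tfrac12].$$
For $y\ge1$ the score is $k(y-\lambda)/(k+\lambda)$, where $\lambda\ge1/u$. For $y=0$ its modulus is at most $k$. This proves (a).

If $\tilde e=(Yu-1)/\sqrt{v+u}$ is the residual, then (3) reads
$$|F_Y'|=|\theta|\Big\{\frac1{\sqrt{v+u}}+\frac{v+u/2}{v+u}\,\tilde e\Big\}.$$
Since $\tilde e$ has mean $0$ and variance $1$, (b) follows.

Finally, $|\log|F_y'||\le C(1+|\eta|)+\log(1+yu)$. Now (c) follows from $\log^2(1+r)\le r$ for $r\ge0$ and $E_\eta(Yu)=1$. ∎

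Given data $O_t=(x_t,Y_t)$, $t\ge1$, let $Z_t(z)$ and $\eta_t(z)$ be obtained by running (2) from $Z_1(z)=z$. Define $S_0(z)=0$ and
$$a_t(z)=\log|F'_{Y_t}(\eta_t(z))|,\qquad S_n(z)=\sum_{t=1}^na_t(z),$$
$$L_n(z)=\prod_{t=1}^np(Y_t|\eta_t(z)),\qquad R_n(z)=\sum_{t=1}^ne^{S_{t-1}(z)}\big(1+Y_te^{-\eta_t(z)}\big).$$
We omit the argument when it is the true state $Z_1$. The *Lyapunov exponent* of a stationary solution is $\chi=E(a_1)$. By Lemma 1(c), $E(a_1^2)<\infty$.

**Lemma 2.** *Fix the data and $z'\ne z$, and put $\Delta_t=Z_t(z')-Z_t(z)$. Then*
$$\big|\log|\Delta_{t+1}/\Delta_t|-a_t(z)\big|\le2|\Delta_t|.\tag{4}$$
*If $|z'-z|\le1/\{6R_n(z)\}$, then $|S_n(z')-S_n(z)|\le1$ and $L_n(z')\ge e^{-k}L_n(z)$.*

*Proof.* The mean value theorem and Lemma 1(a) give (4).

We claim that $|\Delta_t|\le3|\Delta_1|e^{S_{t-1}(z)}$ for $t\le n$. If this holds up to time $t$, then $\sum_{s\le t}|\Delta_s|\le1/2$, and summing (4) gives it at time $t+1$. Thus
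$$\sum_{t\le n}|\Delta_t|\big(1+Y_te^{-\eta_t(z)}\big)\le\tfrac12 .$$
By Lemma 1(a), $S_n$ changes by at most $1$ and $\log L_n$ by at most $ke^{1/2}/2\le k$. ∎

## 3 Approximation by Autoregressive Models

Fix a stationary solution and write $O_1^m=(O_1,\dots,O_m)$. The error of the best AR model of order $m$ is
$$\varepsilon_m=\inf_qE\log\frac{p(Y_{m+1}|\eta_{m+1})}{q(Y_{m+1}|O_1^m,x_{m+1})}.$$
The infimum runs over all conditional probability functions $q$. Thus $\varepsilon_m$ is a lower bound for every model that uses $m$ lags of the counts and covariates, whatever its distribution, link or number of parameters.

Let $\mathsf H$ denote Shannon entropy and $I(\cdot\,;\cdot)$ mutual information. Since $E\log(1+Y_1)\le\log2+E|\eta_1|<\infty$, we have $\mathsf H(Y_1)<\infty$. The infimum is attained by the true conditional law given $(O_1^m,x_{m+1})$, so
$$\varepsilon_m=\mathsf H(Y_{m+1}|O_1^m,x_{m+1})-\mathsf H(Y_1|\eta_1).$$
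By stationarity, $\varepsilon_m$ is nonincreasing. The optimal forecast is $\int L_{m+1}\,d\mu\big/\int L_m\,d\mu$, and hence
$$I_n:=\sum_{m=0}^{n-1}\varepsilon_m=E\log\frac{L_n(Z_1)}{\int L_n(z)\,\mu(dz)}=I(Z_1;O_1^n).\tag{5}$$

### 3.1 The cumulative error

The next result is modelled on the entropy inequality of Ruelle (1978) and the entropy formula of Pesin (1977). Those concern linear growth rates, whereas the critical case needs a much smaller remainder.

**Theorem 1.** *For every stationary solution of (1),*
$$I_n\le E\max_{0\le j\le n}S_j+O(\log n).$$
*If $\beta_1\neq0$, then*
$$I_n=E\max_{0\le j\le n}S_j+O(\log n).$$

*Proof.* For the upper bound, let $Q_j(z)$ be the dyadic interval of length $2^{-j}$ containing $z$, and put $J=\lceil\log_2(6R_n)\rceil\ge3$. By Lemma 2,
$$\int L_n\,d\mu\ge e^{-k}L_n(Z_1)\,\mu(Q_J(Z_1)).$$
So (5) gives $I_n\le k+E\{-\log\mu(Q_J(Z_1))\}$.

To handle the random index $J$, set
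$$T=\sum_{j\ge1}\frac{j^{-2}2^{-j}}{(1+Z_1^2)\,\mu(Q_j(Z_1))}.$$
Summing over the dyadic intervals $Q$ of each length, we get
$$E(T)\le\sum_{j\ge1}j^{-2}\sum_{|Q|=2^{-j}}2^{-j}\sup_{z\in Q}\frac1{1+z^2}<\infty.$$
Keeping only the term $j=J$ in $T$ shows that
$$-\log\mu(Q_J(Z_1))\le J\log2+2\log J+\log(1+Z_1^2)+\log T.$$
Since $E(Y_te^{-\eta_t})=1$, Jensen's inequality gives
$$E(J)\log2\le E\max_{0\le j\le n}S_j+\log(24n).$$
In particular $E(J)=O(n)$, so $E\log J=O(\log n)$. The upper bound follows.

For the lower bound, let $\beta_1\ne0$. Then $\eta_1$ has a positive bounded density $\rho$. Put $\mathcal D=(Y_1,O_2^n)$. Given $\mathcal D$, recursion (2) expresses $Z_{j+1}$ as $\Phi_j(\eta_1)$ for $1\le j\le n$. Here $\Phi_j$ is smooth and strictly monotone, with $|\Phi_j'(\eta_1)|=e^{S_j}$. If $\kappa$ is the standard Cauchy density, then
$$\tilde\rho(\eta|\mathcal D)=\frac1n\sum_{j=1}^n\kappa(\Phi_j(\eta))\,|\Phi_j'(\eta)|$$
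has integral at most one.

Nonnegativity of relative entropy now gives the following variational bound (compare Barber and Agakov, 2003):
$$I(\eta_1;\mathcal D)\ge E\log\frac{\tilde\rho(\eta_1|\mathcal D)}{\rho(\eta_1)}\ge E\max_{1\le j\le n}S_j-\log n-E\log\Big(1+\sum_{j=1}^nZ_{j+1}^2\Big)-C.$$
The last expectation is at most $\log(1+n\theta^2)$. Including $j=0$ changes the expected maximum by at most $E|a_1|$.

On the other hand, $O_2^n$ depends on $(\eta_1,Y_1)$ only through $Z_2$. The chain rule therefore yields
$$I(\eta_1;\mathcal D)\le\mathsf H(Y_1)+I(\eta_1,Y_1;O_2^n)\le\mathsf H(Y_1)+I(Z_2;O_2^n)\le\mathsf H(Y_1)+I_n.$$
Combining the last two displays completes the proof. ∎

The benchmark in $\varepsilon_m$ knows the state. When $\chi\le0$, the state can be found from the observed past, so the error is due solely to truncating that past.

**Lemma 3.** *For an ergodic stationary solution with $\chi\le0$, the state $Z_1$ is almost surely a function of $(O_t)_{t\le0}$.*

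*Proof.* By the ergodic theorem, $n^{-1}\max_{0\le j\le n}S_j\to0$ almost surely. The convergence also holds in mean, because $n^{-1}\sum_{t\le n}|a_t|$ is uniformly integrable. Theorem 1 gives $I_n=o(n)$, and hence $\varepsilon_m\to0$.

By Pinsker's inequality, $P(Y_1=0|O_{1-m}^0,x_1)\to p(0|\eta_1)$ in mean. As $p(0|\cdot)$ is strictly decreasing, $Z_1$ is a function of $(O_t)_{t\le0}$ and $x_1$. We may drop $x_1$, since it is independent of $(Z_1,(O_t)_{t\le0})$. ∎

### 3.2 Asymptotic theory

**Theorem 2.** *Let $\beta_1\ne0$. Then (1) has a unique stationary solution, and $W_t$ is a uniformly geometrically ergodic Markov chain. The limit $\sigma^2=\lim_n n^{-1}\mathrm{Var}(S_n)$ exists and lies in $(0,\infty)$. As $m\to\infty$,*
$$\varepsilon_m=\begin{cases}O(m^{-1}\log m),&\chi<0,\\[3pt] \dfrac{\sigma}{\sqrt{2\pi m}}\,\{1+o(1)\},&\chi=0,\\[8pt] \chi+O(m^{-1}\log m),&\chi>0.\end{cases}$$

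*Proof.* Whatever the value of $\eta_t$, we have $|Z_{t+1}|\le2|\theta|$ with conditional probability at least $3/4$. The transition density of $\eta_t$ is therefore bounded below on $[0,1]$, uniformly in the starting point. This is Doeblin's condition. (The covariate acts like the perturbation used by Fokianos et al., 2009.) It gives uniqueness and uniform geometric ergodicity for $\eta_t$, and hence for $W_t$. The same holds for $Z_t$, because $Z_{t+1}$ is drawn from a fixed kernel at $\eta_t$.

We next use the martingale approximation of Gordin (1969). Let $h(z)=E(a_1|Z_1=z)$, so that $|h(z)|\le C(1+|z|)$. For $j\ge1$, both $\mathsf P^j(z,\cdot)$ and $\mu$ have second moment $\theta^2$. By the Cauchy–Schwarz inequality,
$$|\mathsf P^jh(z)-\chi|\le C\,\|\mathsf P^j(z,\cdot)-\mu\|_{TV}^{1/2},$$
which decays geometrically, uniformly in $z$. Thus $g=\sum_{j\ge0}(\mathsf P^jh-\chi)$ satisfies $|g(z)|\le C(1+|z|)$ and $g-\mathsf Pg=h-\chi$.

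The variables
$$\xi_t=a_t-\chi+g(Z_{t+1})-g(Z_t)$$
are then stationary, ergodic, square integrable martingale differences, and
$$S_j-j\chi=\sum_{t\le j}\xi_t+g(Z_1)-g(Z_{j+1}).$$
The $g(Z_j)^2$ are identically distributed and integrable, so $E\max_{j\le n+1}g(Z_j)^2=o(n)$. Consequently $\sigma^2=E(\xi_1^2)$, and Doob's inequality gives
$$E\max_{j\le n}(S_j-j\chi)^2\le Cn.\tag{6}$$

Suppose that $\sigma=0$. Then $g(Z_1)=a_1-\chi+g(Z_2)$ is almost surely a function of $(\eta_1,Y_1)$. Since $p(0|\eta)>0$, restricting to $Y_1=0$ shows that $g(Z_1)$ is almost surely a function of $\eta_1$. The law of $(Z_1,\eta_1)$ is equivalent to the product of $\mu$ and Lebesgue measure, so $g$ is $\mu$-almost surely constant. Hence $a_1=\chi$ almost surely. This is impossible, because (3) is strictly increasing in $y$. So $\sigma>0$.

*The case $\chi=0$.* Partial sums of stationary ergodic martingale differences with finite variance obey the functional central limit theorem (Billingsley, 1968, Theorem 23.1). Therefore $n^{-1/2}\max_{j\le n}S_j$ converges in law to $\sigma$ times the maximum of a standard Brownian motion on $[0,1]$. By (6) the means converge, and Theorem 1 gives
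$$I_n\sim\sigma\sqrt{2n/\pi}.\tag{7}$$
For $c>1$, monotonicity of $\varepsilon_m$ implies
$$\frac{I_{\lceil cm\rceil}-I_m}{\lceil cm\rceil-m}\le\varepsilon_m\le\frac{I_m-I_{\lfloor m/c\rfloor}}{m-\lfloor m/c\rfloor}.$$
Letting $m\to\infty$ and then $c\downarrow1$ yields $\sqrt m\,\varepsilon_m\to\sigma/\sqrt{2\pi}$.

*The case $\chi\ne0$.* First let $\chi<0$, and put $B_i=\max_{j\le2^i}|S_j-j\chi|$. For $2^{i-1}\le j<2^i$,
$$S_j\le B_i-|\chi|2^{i-1}\le B_i^2/(|\chi|2^{i+1}).$$
By (6), the right side has bounded mean. There are $O(\log n)$ such blocks, so $E\max_{j\le n}S_j=O(\log n)$.

If $\chi>0$, write $\max_jS_j=S_n+\max_j(S_{n-j}-S_n)$. By stationarity, the centred backward sums satisfy (6) with $4C$ in place of $C$. The same argument gives $E\max_{j\le n}S_j=n\chi+O(\log n)$.

In both cases $I_n=n\chi^++O(\log n)$, where $\chi^+=\max(\chi,0)$. Hence $\varepsilon_m$ decreases to $\chi^+$, and $0\le\varepsilon_{n-1}-\chi^+\le(I_n-n\chi^+)/n$. ∎

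Thus, when $\beta_1\ne0$ and $\chi=0$, an error of $\epsilon$ requires an AR order asymptotic to $\sigma^2/(2\pi\epsilon^2)$. The customary initialization $e_0=0$ is also costly for stationary data. By (5), (7) and nonnegativity of relative entropy,
$$E\{\log L_N(Z_1)-\log L_N(0)\}\ge I_N\sim\sigma\sqrt{2N/\pi}.$$

## 4 A Critical Level of Zero Inflation

We now show that $\chi=0$ occurs under the root condition. Fix $(b,\beta_1,\theta,v)$ and let $\omega$ vary, so that recursion (2) stays the same. Put $\bar u=\exp(-b+\theta/\sqrt v+\beta_1^2/2)$, and assume the following.

**C1.** $0<\theta<1$, $0<v<1/2$, and $\theta v(1-v)>(v+\bar u)^{3/2}$.

**C2.** There is $\omega_1\in(0,v/(1+v))$ such that $\omega_1\{b+\log(2v)-1\}>\log(\theta/\sqrt v)$.

If $v<1/2$ and $\sqrt v/(1-v)<\theta<1$, both assumptions hold for all large $b$.

**Theorem 3.** *Assume C1 and C2, with $\beta_1$ zero or nonzero. Then there is $\omega_*\in(0,\omega_1)$ at which the model has an ergodic stationary solution with $\chi=0$. For all sufficiently small $\omega$, every stationary solution has $\chi>0$.*

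*Proof.* *Step 1: the sign at $\omega=0$.* Here $k=1/v$ and $\lambda=1/u$. The NB generating function gives
$$E_\eta\frac1{Y+1}=\int_0^1(1+v\lambda r)^{-1/v}\,dr\le\frac u{1-v}.$$
By (3) and $v<1/2$, we have $|F_y'|\ge\theta uv(y+1)(v+u)^{-3/2}$. Jensen's inequality then shows that
$$E_\eta\log|F_Y'|\ge\log\{\theta v(1-v)\}-\tfrac32\log(v+u).$$
Since $Z_t>-\theta/\sqrt v$, we have $E(e^{-\eta_t})\le\bar u$. A second use of Jensen's inequality, with C1, gives $\chi>0$ for every invariant law.

*Step 2: the sign at $\omega=\omega_1$.* For a structural zero, $|F_0'|\le(\theta/\sqrt v)\,u/(2v)$. Under the NB component, Lemma 1(b) bounds the mean of $|F_Y'|$ by $\theta/\{(1-\omega)\sqrt v\}$. Apply Jensen's inequality to this component and use $-(1-\omega)\log(1-\omega)\le\omega$. This gives
$$E_\eta\log|F_Y'|\le\log(\theta/\sqrt v)-\omega\{\eta+\log(2v)-1\}.$$
Since $E(\eta_t)=b$, C2 gives $\chi<0$ for every invariant law at $\omega_1$.

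*Step 3: an intermediate level.* Let $\omega^{(n)}\to\omega$ in $[0,\omega_1]$, and let $\mu_n$ be invariant at $\omega^{(n)}$. The $\mu_n$ have second moment $\theta^2$, so they are tight. For bounded continuous $f$, the function $\mathsf Pf(z)$ is jointly continuous in $(\omega,z)$. Hence every limit point of $\mu_n$ is invariant at $\omega$.

By the uniform integrability in Lemma 1(c), $E(a_1|Z_1=z)$ is also jointly continuous, and it is bounded in modulus by $C(1+|z|)$. So the exponents converge along any convergent subsequence.

Let $\Omega_+$ be the set of $\omega\in[0,\omega_1]$ at which all invariant laws have $\chi>0$, and define $\Omega_-$ similarly with $\chi<0$. By the preceding argument these disjoint sets are relatively open. They contain $0$ and $\omega_1$ respectively. This proves the last assertion, and shows that some $\omega_*\in(0,\omega_1)$ belongs to neither set. If $\beta_1\neq0$, the invariant law is unique, and it must have $\chi=0$ at $\omega_*$.

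*Step 4: the case $\beta_1=0$.* By ergodic decomposition, there are ergodic invariant laws $\mu_-$ and $\mu_+$ at $\omega_*$ with exponents $\chi_-\le0\le\chi_+$. It suffices to rule out $\chi_-<0<\chi_+$, so suppose that this holds.

Write $f_y(z)=F_y(b+z)$. Every count has positive probability, so each $f_y$ maps the support of $\mu_+$ into itself. The points $f_y(z)$, $y\ge0$, form an arithmetic progression with first term $-\theta/\sqrt{v+u}$ and step $\theta u/\sqrt{v+u}$, where $u=e^{-b-z}$. The support is therefore unbounded above. Letting $z\to\infty$ within it shows that it is all of $[-\theta/\sqrt v,\infty)$.

Under $\mu_-$ we have $S_n/n\to\chi_-<0$. Also $Y_te^{-\eta_t}\le t^2$ eventually, by the Borel–Cantelli lemma. Hence $R_\infty<\infty$ almost surely. Let $P_z$ be the law of the counts when $Z_1=z$. We can choose $z>-\theta/\sqrt v$ and $K$ such that the event $B=\{R_\infty(z)\le K\}$ has $P_z(B)>0$.

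For $|z'-z|\le1/(6K)$, Lemma 2 gives
$$P_{z'}\{R_n(z)\le K\}\ge e^{-k}P_z\{R_n(z)\le K\}.$$
Letting $n\to\infty$ yields $P_{z'}(B)>0$. On $B$ we also have $S_n(z')\le S_n(z)+1\to-\infty$. These points $z'$ have positive $\mu_+$-measure, which contradicts $\chi_+>0$. ∎

### 4.1 A numerical example

Take $b=6$, $v=1/4$, $|\beta_1|\le1/2$ and $0.75\le\theta\le0.76$. Then $\bar u<0.013$, and
$$(v+\bar u)^{3/2}<0.135<0.140<\theta v(1-v),$$
so C1 holds. Assumption C2 holds with $\omega_1=0.1$, since its left side exceeds $0.43$ and its right side is below $0.42$.

The critical model thus has less than 10% zero inflation and $4<k<8$. For comparison, Sathish et al. (2020) report estimates of $k$ near $3.1$ and $8.1$. Their fitted means and MA coefficients are much smaller than those here, and we do not suggest that their fitted models are critical.

## 5 Failure of Mixing Without Covariates

Throughout this section $\beta_1=0$ and $\theta>0$, so that $Z_{t+1}=f_{Y_t}(Z_t)$. For a finite word $w=(y_1,\dots,y_\ell)$ of counts, put $f_w=f_{y_\ell}\circ\cdots\circ f_{y_1}$. The empty word gives the identity.

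**Theorem 4.** *For each $(b,v)$ there is a countable set $\mathcal E(b,v)$ with the following property. If $\theta>0$ lies outside it, then for every $\omega$, no invariant law $\mu$ has an atom. Consequently $\mathsf P^n(z,\cdot)$ and $\mu$ are mutually singular for all $z$ and $n$.*

The proof is in Appendix A. The exceptional set does not depend on $\omega$, so we may choose $\theta$ first and then tune the zero inflation by Theorem 3.

Lemma 3 says that the past determines the state when $\chi=0$. The next two lemmas show that the future nearly does so too. In both, we assume C1 and consider an ergodic stationary solution with $\chi=0$ whose invariant law has no atoms. Note that C1 implies
$$v+\bar u<\theta^2<1.\tag{8}$$

**Lemma 4.** *There is $d>0$ such that, for every fixed $z$, almost surely $|Z_t(z)-Z_t|>d$ for infinitely many $t$.*

*Proof.* Put $A_t=e^{a_t}$ and $\Delta_t=Z_t(z)-Z_t$. By Lemma 1(b) and (8),
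$$E(A_t|\mathcal G_{t-1})\ge\theta/\sqrt{v+\bar u}>1,$$
and the conditional second moment of $A_t$ is bounded. We can therefore choose $K\ge1$ and $c,d>0$ such that
$$e^{-2d}E\{\min(A_t,K)|\mathcal G_{t-1}\}\ge1+c.$$

Let $D_t=\min(|\Delta_t|,Kd)$. On the event $\{|\Delta_t|\le d\}\in\mathcal G_{t-1}$, inequality (4) gives $D_{t+1}\ge e^{-2d}\min(A_t,K)|\Delta_t|$. On that event, therefore,
$$E(D_{t+1}-D_t|\mathcal G_{t-1})\ge c|\Delta_t|.$$
Fix $s$, and let $\tau$ be the first $t\ge s$ with $|\Delta_t|>d$. Since $0\le D_t\le Kd$, summation gives
$$c\,E\sum_{s\le t<\tau}|\Delta_t|\le Kd.$$

As $s$ is arbitrary, $\sum_t|\Delta_t|<\infty$ almost surely on the event that $|\Delta_t|\le d$ eventually. Also $\Delta_1\ne0$ almost surely, because $\mu$ has no atoms. On that event, (4) now gives
$$e^{S_t}\le|\Delta_{t+1}/\Delta_1|\exp\Big(2\sum_{s\ge1}|\Delta_s|\Big)\longrightarrow0 .$$

By Kesten (1975), the partial sums of a stationary sequence satisfy $\limsup S_t/t<0$ almost surely on $\{S_t\to-\infty\}$. Here $S_t/t\to0$, so the event has probability zero. ∎

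**Lemma 5.** *There are two measurable functions of $(Y_t)_{t\ge1}$, with values in $[-\infty,\infty]$, such that $Z_1$ almost surely equals one of them.*

*Proof.* The first step is a merging argument of the kind introduced by Blackwell and Dubins (1962). Let $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$, and let $\mu_\infty$ be the conditional law of $Z_1$ given $\mathcal Y_\infty$. Fix rationals $z<z'$ for which $B_1=\{Z_1\le z\}$ and $B_2=\{Z_1\ge z'\}$ have positive probability. Define
$$\Pi_n^i=P(B_i|\mathcal Y_n),\qquad q_n(y)=P(Y_n=y|\mathcal Y_{n-1}),\qquad q_n^i(y)=P(Y_n=y|\mathcal Y_{n-1},B_i).$$

Bayes' formula gives $\Pi^i_n=\Pi^i_{n-1}\,q_n^i(Y_n)/q_n(Y_n)$. Hence
$$E\big(|\Pi_n^i-\Pi_{n-1}^i|\;\big|\;\mathcal Y_{n-1}\big)=\Pi_{n-1}^i\|q_n^i-q_n\|_1.$$
Each $\Pi^i_n$ is a martingale with values in $[0,1]$, so its squared increments have total mean at most one. It follows that $\sum_n(\Pi_{n-1}^i)^2\|q_n^i-q_n\|_1^2<\infty$ almost surely. Therefore
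$$\|q_n^1-q_n^2\|_1\to0\quad\text{almost surely on }\{\Pi_\infty^1\Pi_\infty^2>0\}.\tag{9}$$

Let $\eta_n^-<\eta_n^+$ be the numbers $\eta_n(z)$ and $\eta_n(z')$ in increasing order. The map $\eta_n(\cdot)$ is monotone. So one of $q_n^1,q_n^2$ is a mixture of laws $p(\cdot|\eta)$ with $\eta\le\eta_n^-$, and the other is a mixture with $\eta\ge\eta_n^+$.

For $n\ge2$, put $r=(1-\omega)e^{-\eta_n^-}$. Then $r\le\bar u<1$ by (8), and
$$E_\eta(1-r)^Y=\omega+(1-\omega)\big(1+e^{\eta-\eta_n^-}/k\big)^{-k}.$$
This decreases in $\eta$. Thus, whenever $\eta_n^+-\eta_n^->d$,
$$\|q_n^1-q_n^2\|_1\ge(1-\omega)\big\{(1+1/k)^{-k}-(1+e^d/k)^{-k}\big\}>0.\tag{10}$$

On $\{z<Z_1<z'\}$, monotonicity gives $\eta_n^+-\eta_n^-\ge|Z_n(z)-Z_n|$. By Lemma 4, (10) then holds infinitely often. Comparing with (9), we see that almost surely no rationals $z,z'$ satisfy
$$z<Z_1<z',\qquad\mu_\infty(-\infty,z]>0,\qquad\mu_\infty[z',\infty)>0.$$
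But $Z_1$ lies in the support of $\mu_\infty$ almost surely. It must therefore be the infimum or the supremum of that support. ∎

Let $\beta_Y(n)\in[0,1]$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ and the product of their laws. The counts are $\beta$-mixing if $\beta_Y(n)\to0$.

**Theorem 5.** *Let $\beta_1=0$, assume C1 and C2, and let $\theta\notin\mathcal E(b,v)$. Then for some $\omega_*\in(0,\omega_1)$, model (1) has a stationary ergodic solution such that*
$$\beta_Y(n)=1\quad\text{for every }n\ge1.$$
*For this solution $\varepsilon_m\to0$, but $\sum_m\varepsilon_m=\infty$.*

*Proof.* Take the solution given by Theorem 3. By Theorem 4, its invariant law $\mu$ has no atoms. By Lemma 3, $Z_1=\varphi((Y_t)_{t\le0})$ for some measurable $\varphi$. By Lemma 5 and stationarity, $Z_n$ equals one of two functions $\psi_1,\psi_2$ of $(Y_t)_{t\ge n}$.

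Consider the event that
$$f_w\big(\varphi((Y_t)_{t\le0})\big)\in\big\{\psi_1((Y_t)_{t\ge n}),\ \psi_2((Y_t)_{t\ge n})\big\}\quad\text{for some word }w\text{ of length }n-1.$$
Under the joint law it has probability one, as we may take $w=(Y_1,\dots,Y_{n-1})$.

Under the product law, fix the future. There are countably many words and each $f_w$ is injective, so the event confines $\varphi$ to a countable set. As $\varphi$ has law $\mu$, the probability is zero. Hence $\beta_Y(n)=1$.

The convergence $\varepsilon_m\to0$ was shown in the proof of Lemma 3. By Lemma 5 and the absence of atoms, the joint law of $Z_1$ and $(Y_t)_{t\ge1}$ is singular with respect to the product of its marginals. So $I_n\uparrow I(Z_1;(Y_t)_{t\ge1})=\infty$. ∎

## 6 Concluding Remarks

We have shown that one MA term satisfying the root condition is enough to produce very long memory in a zero inflated count model. With a Gaussian covariate and critical zero inflation, every AR model of order $m$ loses at least $\{1+o(1)\}\sigma/\sqrt{2\pi m}$ per observation, and the best one attains this loss. This gives a sharp form to the case that Sathish et al. (2020) make for MA terms.

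Without covariates, their existence result cannot be strengthened under the root condition alone, either to geometric ergodicity of the state in total variation or to $\beta$-mixing of the counts. This does not contradict their limit theorem, which takes geometric ergodicity as an assumption.

Several questions remain open. The critical examples need a tuned value of $\omega$, and we have not shown that this value is unique. For $\beta_1=0$, we have not proved uniqueness of the critical stationary solution, determined the exact rate of $\varepsilon_m$, or decided whether the counts are strongly mixing in the sense of Rosenblatt. The remainder terms in Theorem 2 for $\chi\ne0$ are not claimed to be sharp.

## Appendix A: Proof of Theorem 4

We use the following case of the theorem of Ax (1971).

*Let $\zeta_1,\dots,\zeta_n$, $n\ge1$, be real analytic functions on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then the field $\mathbb R(\zeta_1,\dots,\zeta_n,e^{\zeta_1},\dots,e^{\zeta_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

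Fix $(b,v)$. Let $\mathcal E(b,v)$ be the set of $\theta>0$ for which there exist a real $z$, a word $w$ beginning with $0$, and a word $w'$ beginning with $1$, such that
$$f_w(z)=z=f_{w'}(z).\tag{11}$$
This definition does not involve $\omega$.

Suppose an invariant law has an atom at $z$. By Poincaré recurrence, the chain started at $z$ returns there almost surely. Both $Y_1=0$ and $Y_1=1$ have positive probability, so (11) holds for some $w,w'$, and $\theta\in\mathcal E(b,v)$. The singularity assertion follows from the absence of atoms, because $\mathsf P^n(z,\cdot)$ is carried by a countable set. It remains to prove that $\mathcal E(b,v)$ is countable.

Suppose not. Then one pair $(w,w')$ serves for uncountably many $\theta$. The function $G(\theta,z)=f_w(z)-z$ is real analytic on $(0,\infty)\times\mathbb R$. For no $\theta$ does it vanish identically in $z$, since $f_w$ is bounded below. At each zero of $G$ there is thus a $j\ge0$ with
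$$\partial_z^jG=0\ne\partial_z^{j+1}G.$$
By the implicit function theorem, the zeros of $G$ are covered by countably many graphs of analytic functions of $\theta$, each defined on an open interval. One such function $\zeta(\theta)$ satisfies (11) at uncountably many points. By the identity theorem, it satisfies (11) throughout its interval.

We now work in the field of real meromorphic functions of $\theta$ on that interval. Let $\mathcal Z$ be the finite set of functions $f_{\tilde w}(\zeta)$, where $\tilde w$ runs over the initial segments of $w$ and $w'$. Put $\mathbb K=\mathbb R(\mathcal Z)$.

The set $\mathcal Z$ contains $f_0(\zeta)$ and $f_1(\zeta)$. Direct substitution in (2) gives
$$\theta^2=f_0(\zeta)\,\{(1+v)f_0(\zeta)-f_1(\zeta)\}.$$
Hence $\theta^2\in\mathbb K$. In particular, $\mathcal Z$ contains a nonconstant function.

By (11), every $\gamma\in\mathcal Z$ has a successor $f_y(\gamma)\in\mathcal Z$ for some count $y$. The function $u=e^{-b-\gamma}$ then satisfies
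$$\theta^2(yu-1)^2-f_y(\gamma)^2(v+u)=0.$$
This is a polynomial equation in $u$ with coefficients in $\mathbb K$. It is nontrivial: for $y\ge1$ the coefficient of $u^2$ is $\theta^2y^2$, and for $y=0$ the coefficient of $u$ is $-f_0(\gamma)^2\ne0$. So $e^\gamma$ is algebraic over $\mathbb K$ for every $\gamma\in\mathcal Z$.

Choose a maximal subset $\{\zeta_1,\dots,\zeta_n\}$ of $\mathcal Z$ that is linearly independent over $\mathbb Q$ modulo constants. Then $n\ge1$ and $\mathbb K=\mathbb R(\zeta_1,\dots,\zeta_n)$. Adjoining $e^{\zeta_1},\dots,e^{\zeta_n}$ gives an algebraic extension of $\mathbb K$, whose transcendence degree over $\mathbb R$ is at most $n$. This contradicts Ax's theorem. ∎
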